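# The Adwords Problem under Random Permutations: A Tight Threshold for Near-Optimal Revenue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the online allocation of search queries to $n$ bidders with daily budgets, when the queries arrive in random order. Devanur and Hayes obtained a competitive ratio of $1-\epsilon$ when the optimum is $\Omega(n^2\log(\lambda/\epsilon)/\epsilon^3)$ times the largest bid, where $\lambda$ measures the spread of the bids. They asked for the correct dependence on $n$ and $\epsilon$.

We show that it is $\Theta(n/\epsilon^2)$, and that $(1+o(1))\,n/(2\pi\epsilon^2)$ suffices. When every budget is at least $k$ times its owner's bids, we obtain the ratio $1-(1+o(1))/\sqrt{2\pi k}$. The best earlier ratio in random order was $1-O(1/\sqrt k)$, and the constant $1/\sqrt{2\pi}$ had been reached only for stochastic inputs, using information about their distribution. Our guarantees extend to independent bids from unknown distributions, where the constant is optimal against the usual linear programming benchmark.

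**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Adwords, Random Permutation, Water-Filling, Online Rounding

## 1. INTRODUCTION

A search engine must sell each query as it arrives, to advertisers whose budgets have to last the whole day. Mehta *et al.* [19] formalized this as the adwords problem. They showed that against an adversarial order the best competitive ratio is $1-1/e$, even for tiny bids. We consider the random permutation version:

> There are $n$ bidders with budgets $B_1,\dots,B_n>0$, and $m$ queries. The algorithm knows the budgets and $m$. An adversary fixes a nonnegative bid vector $u_j=(u_{1j},\dots,u_{nj})$ for each query $j$, and the queries are then presented in uniformly random order. Each query must be given to at most one bidder when it arrives. Bidder $i$ pays the sum of its bids on the queries it receives, or $B_i$ if that is smaller.

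Write OPT for the offline optimum, ALG for the expected revenue of an algorithm, and $b_{\max}$ for the largest bid. Let $\lambda$ be the largest ratio between two nonzero bids on one query. Devanur and Hayes [8] gave an algorithm with $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}$ whenever
$$\frac{\mathrm{OPT}}{b_{\max}}\ge\Omega\left(\frac{n^2\log(\lambda/\epsilon)}{\epsilon^3}\right),$$
and left open how far this condition can be weakened.

Most later work assumes instead that $u_{ij}\le B_i/k$ for all $i,j$. The strongest result of this kind that we know is the ratio $1-O(1/\sqrt k)$ of Kesselheim, Radke, Tönnis and Vöcking [14], whose algorithm solves a linear program for every query. This hypothesis can be spoiled by a single small advertiser, which the condition on OPT tolerates. Discarding the bidders with budgets below $b_{\max}/\epsilon^2$ and using [14] as a black box gives a condition on $\mathrm{OPT}/b_{\max}$ of order $n/\epsilon^3$.

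### 1.1 Our Results and Techniques

Our main theorem removes the dependence on $\lambda$ and a factor of $n/\epsilon$ from the condition of [8].

**THEOREM 1.** *There is an absolute constant $c$ such that, for every $\epsilon\in(0,1)$, some online algorithm is $1-\epsilon$ competitive on all inputs with*
$$\frac{\mathrm{OPT}}{b_{\max}}\ \ge\ \bigl(1+c\,\epsilon^{1/3}\bigr)\,\frac{n}{2\pi\epsilon^2}.$$
*The algorithm knows only $\epsilon$, $m$ and the budgets, and it never splits a query.*

The dependence on both $n$ and $\epsilon$ is optimal.

**THEOREM 2.** *There is an $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0)$ and all $n\ge2$, no online algorithm is $1-\epsilon$ competitive on all $n$-bidder inputs with*
$$\frac{\mathrm{OPT}}{b_{\max}}\ \ge\ \frac{n-1}{60\,\epsilon^2}.$$
*This holds even if all bids lie in $\{0,\frac12,1\}$ and queries may be split.*

The constant $1/(2\pi)$ is explained by a wider model, in which we carry out the analysis. In the *independent model*, the vectors $u_j$ are drawn independently from unknown, possibly different, finitely supported distributions, and are then presented in random order. Here $b_{\max}$ is the largest bid in the supports. Both fixed bids and i.i.d. bids are special cases.

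The benchmark is the standard linear program of the expected instance. Let $\Delta=\{x\in\mathbf R^n_{\ge0}:\sum_i x_i\le1\}$. Call a vector $C$ *feasible* if there are rules $x^*_j$, mapping bid vectors to $\Delta$, such that for all $i$,
$$C_i=\sum_j\mathbf E\,y_{ij}\le B_i,\qquad\text{where } y_{ij}=u_{ij}\,x^*_{ij}(u_j).\tag{1}$$
A nonnegative vector below a feasible one is feasible, since the rules can be scaled down. Let LP be the maximum of $\sum_iC_i$ over feasible vectors. For fixed bids this is the fractional optimum, so $\mathrm{LP}\ge\mathrm{OPT}$. Finally, put
$$p(k)=e^{-k}\,\frac{k^{\lfloor k\rfloor}}{\lfloor k\rfloor!},$$
which is asymptotic to $1/\sqrt{2\pi k}$.

**THEOREM 3.** *In the independent model, Theorem 1 holds with LP in place of OPT, and there $1/(2\pi)$ cannot be replaced by a smaller constant. Moreover, suppose that $u_{ij}\le B_i/k$ for a known $k\ge1$. Then:*

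*(a) An algorithm that may split queries earns at least $(1-p(k))\,\mathrm{LP}$.*

*(b) An algorithm that does not split queries earns at least $\bigl(1-p(k)-O(\log(2k)/k)\bigr)\mathrm{LP}$.*

*(c) For i.i.d. bids, a deterministic algorithm that does not split queries earns at least $(1-p(k))\,\mathrm{LP}$.*

*(d) No algorithm guarantees a larger fraction of LP than $1-p(k)$ for all $m$, even for i.i.d. bids.*

For comparison, the proof in [14], which does not optimize constants, gives $1-45/\sqrt k$. Our leading constant is $0.399$. At $k=2025$, where that bound is zero, the explicit form of (b) in Section 4.1 exceeds $0.96$.

Our algorithm multiplies each bid by a weight, as in [8], but it solves no linear program. The weight is a Poisson probability that depends on the time and on the bidder's remaining budget. It comes from a potential function of the kind that Devanur, Sivan and Azar [10] used for i.i.d. bids. Three obstacles separate their setting from ours.

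- We do not know how much each bidder spends in the optimum. We prove one inequality suited to a bidder that spends everything and one suited to a bidder that spends nothing. Both hold on every run, so the analysis can interpolate between them.
- In random order, the weights are correlated with the queries still to come, and estimating this correlation by concentration costs as much as the main error term. We show that if queries are split by water-filling, the correlation can only help.
- Rounding the split queries independently would again cost as much as the main error term. We use a correlated rounding whose error is of lower order and does not grow with $n$ or $m$.

### 1.2 Other Related Work

The learning approach of [8] was extended to packing programs in [11, 3, 20]. A bound of Agrawal, Wang and Ye [3], as quoted in [14], requires $\mathrm{OPT}/b_{\max}=\Omega(n^2\log(m/\epsilon)/\epsilon^2)$. The multiplicative weights algorithms of [2, 13] need $k$ of order at least $\log n/\epsilon^2$.

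For known distributions, Alaei, Hajiaghayi and Liaghat [4] obtained the ratio $1-1/\sqrt{2\pi k}$. Devanur, Sivan and Azar [10] obtained it for i.i.d. bids given only a few parameters of the distribution; see also the account in [9]. Theorem 3(c) needs no such parameters. For $k=1$, parts (a) and (c) reduce to the known $1-1/e$ bounds for greedy in [21] and [9].

Deleting a query and appealing to monotonicity is a familiar step in the analysis of greedy in random order; see Goel and Mehta [12] and Niazadeh and Kleinberg [21]. Potentials that average over a random future go back at least to Cover [7].

Our rounding combines the bit-by-bit method of Lovász, Spencer and Vesztergombi [17] with stationary random walks. Such walks, including the device of passing refused vectors to a fresh walk, were used for online discrepancy by Liu, Sah and Sawhney [16]. Metropolis-type and bounded versions appear in [1, 5].

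The instance behind Theorem 2 consists of many copies of a multiple-choice secretary problem. For one copy, a loss of order $\sqrt k$ is due to Kleinberg [15], and instances made of ones and halves are also used in [18].

## 2. ALGORITHM

We begin under two simplifications, both removed in Section 4. Queries may be split, and the algorithm knows *caps* $b_i>0$ with $u_{ij}\le b_i$. Let $k_i=B_i/b_i$, which may be any positive number. If bidder $i$ receives the fraction $x_{ij}$ of query $j$, its *load* $s_i$ grows by $u_{ij}x_{ij}$.

The algorithm draws $m$ independent uniform points in $[0,1]$, sorts them, and attaches them to the queries in order of arrival. Let $t_j$ be the *label* of query $j$. Since the order is uniformly random, $t_1,\dots,t_m$ are independent, uniform, and independent of the bids.

Let $N_i(t)$ be a Poisson variable with mean $(1-t)k_i$, and define
$$\Phi_i(t,s)=\mathbf E\min\{B_i,\ s+b_iN_i(t)\},\qquad w_i(t,s)=\mathbf{Pr}\bigl(s+b_iN_i(t)<B_i\bigr).$$
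Thus $\Phi_i$ is what bidder $i$ would pay on average if, from time $t$ on, it won bids of size $b_i$ at rate $k_i$. It is concave in $s$, with right derivative $w_i\in[0,1]$.

Cut $[0,B_i)$ into half-open *cells* at the points $B_i-b_i,\ B_i-2b_i,\dots$. The weight $w_i(t,\cdot)$ is nonincreasing, constant on each cell, and zero from $B_i$ on. We regard $[0,s_i)$ as filled. Filling a further length $\ell$ uses the fraction $\ell/u_{ij}$ of query $j$.

> **Algorithm 2.1:** POISSON-WEIGHTS$(b_1,\dots,b_n)$
>
> Draw the labels and set all loads to $0$. For each arriving query $j$:
>
> 1. Give each cell of each bidder $i$ with $u_{ij}>0$ the score $u_{ij}\,w_i(t_j,\text{cell})$.
> 2. List these cells by decreasing score. Break ties by bidder index, and then in favor of lower cells.
> 3. Fill their empty parts in this order, until the query or the list is exhausted.

Each bidder's cells are filled from the bottom up, and no load exceeds its budget. A query touches at most two cells per bidder, so a step takes $O(n)$ evaluations of Poisson probabilities and a sort.

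Step 3 is the greedy solution of a fractional knapsack problem, in which a cell pays its score per unit of query. Hence, for the current loads $s_i$,
$$x_j\ \text{ maximizes }\ \sum_i\Phi_i(t_j,\ s_i+u_{ij}x_i)\ \text{ over } x\in\Delta.\tag{2}$$

## 3. COMPETITIVE ANALYSIS

We work in the independent model and fix a feasible vector $C$, with $y_{ij}$ as in (1). The argument has two parts:

- On every run, bound each bidder's payment in terms of the gains in its potential (Lemma 4).
- Use monotonicity (Lemma 5) to show that the total gain is large in expectation (Lemma 6).

Define the average slope
$$\bar w_i(t,s)=\frac{\Phi_i(t,s+b_i)-\Phi_i(t,s)}{b_i}.$$
By concavity, $\bar w_i$ is nonincreasing in $s$, and
$$\Phi_i(t,s+y)-\Phi_i(t,s)\ge y\,\bar w_i(t,s)\qquad\text{for }0\le y\le b_i.\tag{3}$$
If $N$ is Poisson with mean $\mu$ and $f$ is bounded, then $\frac{d}{d\mu}\mathbf Ef(N)=\mathbf E[f(N+1)-f(N)]$. Therefore
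$$\partial_t\Phi_i(t,s)=-B_i\,\bar w_i(t,s).\tag{4}$$
Also $r\,\mathbf{Pr}(N=r)=\mu\,\mathbf{Pr}(N=r-1)$, so the sum defining $\mathbf E(\mu-N)^+$ telescopes to $\mu\,p(\mu)$. This gives
$$\Phi_i(0,0)=B_i\bigl(1-p(k_i)\bigr).\tag{5}$$

Let $s_i(t)$ be the load due to queries with labels less than $t$. Let $P_i$ be the final load, which is also the payment of bidder $i$. Put
$$g_{ij}=\Phi_i\bigl(t_j,\,s_i(t_j)+u_{ij}x_{ij}\bigr)-\Phi_i\bigl(t_j,\,s_i(t_j)\bigr),$$
$$G_i=\sum_jg_{ij},\qquad W_i=\int_0^1\bar w_i(t,s_i(t))\,dt.$$

**LEMMA 4.** *On every run, $P_i\ge C_i(1-p(k_i))+G_i-C_iW_i$ for all $i$.*

**Proof:** The function $t\mapsto\Phi_i(t,s_i(t))$ starts at the value (5) and ends at $P_i$. It jumps by $g_{ij}$ at $t_j$, and obeys (4) between jumps. Hence
$$P_i=B_i(1-p(k_i))+G_i-B_iW_i.$$
Since $w_i\le1$, we have $g_{ij}\le u_{ij}x_{ij}$, and so also $P_i\ge G_i$. Add these two relations with coefficients $C_i/B_i$ and $1-C_i/B_i$. □

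Let $s^{-j}(t)$ be the load vector in the run where query $j$ is deleted and all other queries keep their labels and bids.

**LEMMA 5.** *For all $i$, $j$ and $t$, we have $s_i^{-j}(t)\le s_i(t)$.*

**Proof:** The two runs agree until $t_j$, when the full run receives some extra load. It therefore suffices to show that processing a given query with a given label preserves the coordinatewise order of load vectors.

Bidders with zero bids are unaffected. Lay the cells of the other bidders end to end in the order of Step 2, scaling the cells of bidder $i$ by the reciprocal of its bid. This produces an interval $[0,D)$. The arrangement depends on the bids and the label, but not on the loads.

A load vector $s$ marks a subset $F(s)\subseteq[0,D)$ as filled. After the query, the filled set is $F(s)\cup[0,z(s))$, where $z(s)$ is the largest $z\le D$ such that $[0,z)\setminus F(s)$ has length at most $1$. If $s\le s'$, then $F(s)\subseteq F(s')$, and so $z(s)\le z(s')$. The new filled sets are thus nested in the same way. □

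**LEMMA 6.** $\ \sum_i\mathbf E\,G_i\ge\sum_iC_i\,\mathbf E\,W_i$.

**Proof:** Fix $j$, and compare the algorithm's choice with $x_j^*(u_j)$. By (2), (3) and the identity $s(t_j)=s^{-j}(t_j)$,
$$\sum_ig_{ij}\ \ge\ \sum_iy_{ij}\,\bar w_i\bigl(t_j,s_i^{-j}(t_j)\bigr).$$
The trajectory $s^{-j}(\cdot)$ is determined by the labels and bids of the other queries. So $u_j$, $t_j$ and $s^{-j}(\cdot)$ are mutually independent, and
$$\sum_i\mathbf E\,g_{ij}\ \ge\ \sum_i(\mathbf E\,y_{ij})\ \mathbf E\int_0^1\bar w_i\bigl(t,s_i^{-j}(t)\bigr)\,dt\ \ge\ \sum_i(\mathbf E\,y_{ij})\,\mathbf E\,W_i.$$
The last step uses Lemma 5 and the fact that $\bar w_i$ is nonincreasing in the load. Now sum over $j$. □

Summing Lemma 4 over the bidders and applying Lemma 6 proves our central estimate.

**LEMMA 7.** *For every feasible $C$, Algorithm 2.1 satisfies*
$$\mathrm{ALG}\ \ge\ \sum_iC_i\bigl(1-p(k_i)\bigr).$$

Taking $b_i=B_i/k$ gives Theorem 3(a). For Theorem 1 we will also use
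$$p(k)\le\frac1{\sqrt{2\pi k}}+\frac1k\qquad\text{for all }k>0.\tag{6}$$
This is trivial for $k<1$. Otherwise let $r=\lfloor k\rfloor$. The function $e^{-k}k^r$ decreases for $k\ge r$, so Stirling's inequality gives $p(k)\le p(r)\le1/\sqrt{2\pi r}$. Finally,
$$\frac1{\sqrt r}-\frac1{\sqrt k}=\frac{k-r}{\sqrt{rk}\,(\sqrt r+\sqrt k)}\le\frac1k.$$

## 4. AVOIDING FRACTIONS AND CAPS

We first round the output of Algorithm 2.1 online, and then learn a cap from the early queries. For i.i.d. bids there is a direct route that needs no rounding.

### 4.1 Rounding

Algorithm 2.1 will run on its own fractional loads and never see the rounded allocation. We may therefore condition on its output and treat that output as fixed.

**LEMMA 8.** *Let $R\ge1$ be an integer. There is a randomized online procedure that, for any fixed sequence of $m$ pairs $(u_j,x_j)$ with $0\le u_{ij}\le b_i$ and $x_j\in\Delta$, gives each query to at most one bidder so that:*

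*(i) bidder $i$ receives query $j$ with probability at least $(1-2^{-R})x_{ij}$;*

*(ii) on every run, the load of bidder $i$ is at most $\sum_ju_{ij}x_{ij}+(4R+9)b_i$.*

**Proof:** A *walker* is a point $z$, initially uniform in the cube $[0,4]^n$. When offered a vector $v$, it draws a fair sign $\sigma$. If $z+\sigma v$ lies in the cube, it moves there and *accepts with sign $\sigma$*. Otherwise it stays where it is and *refuses*.

This transition is symmetric, so it preserves the uniform distribution. For a fixed sequence of offers in $[-1,1]^n$, the walker is therefore uniform before each offer, and accepts $v$ with each of the two signs with probability $\frac12\prod_i(1-|v_i|/4)$. If $v$ has at most two nonzero entries, the probability of refusal is at most $7/16<1/2$.

Let $H=\lceil\log_2m\rceil$. For each level $\ell=1,\dots,H$, keep $R+\ell$ independent walkers throughout the run. Add a dummy bidder $0$, who bids zero and holds the unallocated share, so that the shares of each query sum to $1$. Let $e_i$ denote the $i$th unit vector.

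> **Algorithm 4.1:** ROUND$(R)$, on query $j$ with shares $x_0,\dots,x_n$
>
> 1. Lay the shares end to end on $[0,1)$, and take a uniformly shifted grid of spacing $2^{-H}$. Replace each share by $2^{-H}$ times the number of grid points in its interval.
> 2. For $\ell=H,\dots,1$, pair up in index order the bidders whose shares are odd multiples of $2^{-\ell}$. For each pair $(i,i')$:
>    - Offer $v=(u_{ij}/b_i)e_i-(u_{i'j}/b_{i'})e_{i'}$ to the walkers of level $\ell$ in turn, until one accepts. A term for the dummy is omitted.
>    - If a walker accepts with sign $\sigma$, add $\sigma2^{-\ell}$ to $x_i$ and subtract it from $x_{i'}$.
>    - If all refuse, subtract $2^{-\ell}$ from both shares and add $2^{1-\ell}$ to $x_0$.
> 3. Give the query to the bidder whose share is $1$.

The shares stay nonnegative and sum to $1$. Before level $\ell$ they are multiples of $2^{-\ell}$, so the number of odd multiples is even. After level $\ell$ they are multiples of $2^{1-\ell}$. Thus the procedure is well defined.

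To prove (i), order the sources of randomness as follows: first all the grid shifts, then the walkers by decreasing level, and within a level in the order in which they receive offers. The whole sequence of offers made to a walker, over all queries, is determined by the sources that precede it. Conditionally on those sources, that sequence is fixed and the calculation above applies.

Now condition on the grid shifts and the levels above $\ell$. A given pair at level $\ell$ is accepted with either sign with equal probability, and is refused by all walkers with probability at most $2^{-R-\ell}$. A share that belongs to a pair is at least $2^{-\ell}$. So level $\ell$ retains, in expectation, at least a $1-2^{-R-\ell}$ fraction of each real bidder's share. Step 1 is unbiased, and $\prod_\ell(1-2^{-R-\ell})\ge1-2^{-R}$. This proves (i).

To prove (ii), note that Step 1 raises the load of bidder $i$ by at most $m2^{-H}b_i\le b_i$ in total. Refusals never raise it. The offers accepted by one walker of level $\ell$ change it by $2^{-\ell}b_i$ times the net displacement of that walker in coordinate $i$, and this displacement is at most $4$. The walkers together thus add at most
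$$4b_i\sum_{\ell\ge1}(R+\ell)2^{-\ell}=(4R+8)b_i.\qquad\square$$

Let $K=4R+9$, and let $Y_i$ be the rounded load. Since $P_i\le B_i$, part (ii) gives $Y_i\le(1+K/k_i)B_i$, and hence $\min\{B_i,Y_i\}\ge Y_i/(1+K/k_i)$. By part (i), conditionally on the fractional run,
$$\mathbf E\min\{B_i,Y_i\}\ \ge\ \frac{1-2^{-R}}{1+K/k_i}\,P_i\ \ge\ \Bigl(1-2^{-R}-\frac K{k_i}\Bigr)P_i.\tag{7}$$
With $b_i=B_i/k$, Lemma 7 and (7) yield
$$\mathrm{ALG}\ \ge\ \Bigl(1-p(k)-2^{-R}-\frac{4R+9}{k}\Bigr)\mathrm{LP}.$$
The choice $R=\lceil\log_2(2k)\rceil$ proves Theorem 3(b).

With a common cap, we obtain a bound that places no condition on the budgets.

**LEMMA 9.** *Suppose all bids are at most a known $b>0$. Run Algorithm 2.1 with all caps equal to $b$, followed by Algorithm 4.1. For every feasible $C$, with $T=\sum_iC_i$,*
$$\mathrm{ALG}\ \ge\ T-\sqrt{\frac{nbT}{2\pi}}-2^{-R}T-(4R+10)\,nb.$$

**Proof:** By (6) and $C_i\le B_i=bk_i$, we have $C_i\,p(k_i)\le\sqrt{bC_i/(2\pi)}+b$. Lemma 7 and the Cauchy–Schwarz inequality then give
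$$\sum_i\mathbf E\,P_i\ge T-\sqrt{nbT/(2\pi)}-nb.$$
By (7) and $P_i/k_i\le b$, the rounded revenue is at least $(1-2^{-R})\sum_i\mathbf E\,P_i-Knb$. Combining the two bounds proves the lemma. □

### 4.2 Learning the cap

We use a short phase to find a rough cap, and a second phase to improve it while already earning revenue. For a parameter $\kappa\ge8$, put
$$\delta_0=\kappa^{-2/3},\qquad\delta_1=\kappa^{-1/3},\qquad\delta_2=1-\delta_0-\delta_1,\qquad R=\lceil\log_2\kappa\rceil.$$

> **Algorithm 4.2:** POISSON-WEIGHTS-PHASED$(\kappa)$
>
> 1. Draw $(m_0,m_1,m_2)$ from the multinomial distribution with $m$ trials and probabilities $(\delta_0,\delta_1,\delta_2)$. Split the arrivals into consecutive phases $0,1,2$ of these lengths.
> 2. Allocate nothing in phase $0$.
> 3. For $r=1,2$:
>    - Let $\beta_r$ be the largest bid in phase $r-1$, or $0$ if that phase is empty.
>    - Call a query of phase $r$ *oversized* if it has a bid above $\beta_r$, and replace its bid vector by zero.
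>    - Run a fresh copy of the algorithm of Lemma 9 on phase $r$, with budgets $\delta_rB_i$ and cap $\beta_r$. If $\beta_r=0$, allocate nothing.

**Proof of Theorem 1:** We prove the stronger statement for LP in the independent model. Let $b=b_{\max}$, and assume $\mathrm{LP}\ge\kappa nb$. Fix a feasible $C$ with $\sum_iC_i=\mathrm{LP}$, and $y_{ij}$ as in (1). Each query falls in phase $r$ with probability $\delta_r$, independently of the other queries and of the bids.

Fix $r\in\{1,2\}$. Let $\mathcal F$ record the phase of every query and the bids in phase $r-1$. Given $\mathcal F$, the modified queries of phase $r$ form an instance of the independent model. Define
$$T_i=\sum_{j\text{ in phase }r}\mathbf E\,y_{ij},\qquad T_i'=\sum_{j\text{ in phase }r}\mathbf E\bigl[y_{ij}\,\mathbf 1(j\text{ is not oversized})\mid\mathcal F\bigr].$$
The vector $C_i'=\min\{\delta_rC_i,\,T_i'\}$ is feasible for that instance. Its sum is at most $\delta_r\mathrm{LP}$, and
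$$C_i'\ \ge\ \delta_rC_i-|T_i-\delta_rC_i|-(T_i-T_i').$$
We bound the two error terms in turn.

First, $T_i$ has mean $\delta_rC_i$ and variance
$$\delta_r(1-\delta_r)\sum_j(\mathbf E\,y_{ij})^2\le2\delta_1bC_i.$$
By Cauchy–Schwarz,
$$\sum_i\mathbf E|T_i-\delta_rC_i|\le\sqrt{2\delta_1nb\,\mathrm{LP}}\le\sqrt2\,\kappa^{-2/3}\,\mathrm{LP}.$$

Second, fix all the bids and list the queries by decreasing largest bid. An oversized query of phase $r$ precedes every query of phase $r-1$ in this list. The expected number of such queries is therefore at most
$$\sum_{q\ge0}\delta_r(1-\delta_{r-1})^q=\delta_r/\delta_{r-1}\le\kappa^{1/3}.$$
Since $\sum_iy_{ij}\le b$, it follows that $\sum_i\mathbf E(T_i-T_i')\le b\kappa^{1/3}\le\kappa^{-2/3}\,\mathrm{LP}$.

Apply Lemma 9 to $C'$, conditionally on $\mathcal F$, and use $\beta_r\le b$. (If $\beta_r=0$, then $C'=0$ and the bound is trivial.) The last two terms in that lemma are $O(\log\kappa/\kappa)\mathrm{LP}$. So the expected revenue of phase $r$, counted against the budgets $\delta_rB_i$, is at least
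$$\Bigl(\delta_r-\sqrt{\frac{\delta_r}{2\pi\kappa}}-O(\kappa^{-2/3})\Bigr)\mathrm{LP}.$$
The phase budgets sum to less than $B_i$, so the true revenue is at least the sum over the two phases. Since $\delta_0=\sqrt{\delta_1/\kappa}=\kappa^{-2/3}$, there is an absolute constant $c_1$ with
$$\mathrm{ALG}\ \ge\ \Bigl(1-\frac1{\sqrt{2\pi\kappa}}-c_1\kappa^{-2/3}\Bigr)\mathrm{LP}.$$

Let $c_2=(2\pi)^{2/3}c_1$ and $c=\max\{16\pi,\ 2c_2+c_2^2\}$, and take $\kappa=(1+c\epsilon^{1/3})/(2\pi\epsilon^2)$. Then $\kappa\ge8$, and the relative loss is at most
$$\epsilon\,\frac{1+c_2\epsilon^{1/3}}{\sqrt{1+c\epsilon^{1/3}}}\le\epsilon.\qquad\square$$

### 4.3 Identically distributed bids

For i.i.d. bids the next query is independent of the past. Lemma 5 is then unnecessary, and so is splitting. We use a binomial potential, in the manner of [10], together with the interpolation of Lemma 4.

**Proof of Theorem 3(c):** Number the queries in order of arrival. Let $b_i=B_i/k$, $q=\min\{1,k/m\}$ and $\mu_i=mqb_i=\min\{B_i,mb_i\}$. Define
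$$\Psi_i(j,s)=\mathbf E\min\{B_i,\ s+b_i\,\mathrm{Bin}(m-j,q)\}.$$
Give query $j$ to a bidder maximizing the gain $\Psi_i(j,s_i+u_{ij})-\Psi_i(j,s_i)$, where $s_i$ is its load just before query $j$. Let $G_i$ be the total gain on the queries given to $i$, and let $P_i$ be its payment. Put
$$\bar w_{ij}=\frac{\Psi_i(j,s_i+b_i)-\Psi_i(j,s_i)}{b_i},\qquad W_i=\frac1m\sum_j\bar w_{ij}.$$

Conditioning on one Bernoulli trial gives $\Psi_i(j-1,s_i)=\Psi_i(j,s_i)+qb_i\bar w_{ij}$. Telescoping, we get $P_i=\Psi_i(0,0)+G_i-\mu_iW_i$. By concavity of $\min\{B_i,\cdot\}$, each gain is at most the corresponding increase in payment, so $P_i\ge G_i$. Every feasible $C$ has $C_i\le\mu_i$, and interpolation yields
$$P_i\ \ge\ C_i\,\frac{\Psi_i(0,0)}{\mu_i}+G_i-C_iW_i.$$

By averaging the rules $x_j^*$ over $j$, we may assume $\mathbf E\,y_{ij}=C_i/m$. The largest gain on query $j$ is at least the $x_j^*$-weighted sum of the gains, which is at least $\sum_iy_{ij}\bar w_{ij}$ by concavity. Since $u_j$ is independent of the current loads, $\sum_i\mathbf E\,G_i\ge\sum_iC_i\,\mathbf E\,W_i$. Hence $\mathrm{ALG}\ge\sum_iC_i\Psi_i(0,0)/\mu_i$.

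If $q=1$, then $\Psi_i(0,0)=\mu_i$ and we are done. Otherwise $\mu_i=B_i$. A concave $f$ satisfies $f(r)\le f(0)+r(f(1)-f(0))$ at all integers $r\ge0$. So replacing a Bernoulli variable by a Poisson variable of the same mean cannot increase the expectation of a concave function. Doing this $m$ times gives $\Psi_i(0,0)\ge\Phi_i(0,0)=B_i(1-p(k))$. □

## 5. LOWER BOUNDS

The optimality claims in Theorem 3 follow from a standard example. Give every bidder budget $k$, and let $m\ge nk$. Independently for each query, with probability $k/m$ for each $i$, bidder $i$ alone bids $1$. With the remaining probability nobody bids. Then $\mathrm{LP}=nk$, while even an offline algorithm earns only $n\,\mathbf E\min\{k,\mathrm{Bin}(m,k/m)\}$. This tends to $(1-p(k))\,nk$ as $m\to\infty$, which proves (d).

Taking $k=\gamma/\epsilon^2$ for a fixed $\gamma<1/(2\pi)$ makes $p(k)>\epsilon$ for all small $\epsilon$. This completes the proof of Theorem 3.

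With fixed bids, the loss has to come from wrong decisions. We use two standard facts about Brownian motion $(V_t)$. Let $\varphi$ be the standard normal density and $Q$ its upper tail.

- Consider a sequence of martingale difference arrays, indexed by time in $[0,1]$, whose increments are bounded by constants tending to $0$. If the sum of the conditional variances up to each time $t$ tends to $t$, then the partial-sum processes converge weakly to $V$ [6, Theorem 18.2].
- For $a>0$ and $y\ge0$, the reflection formula with drift reads
$$\mathbf{Pr}\Bigl(\max_{t\le1}(V_t-at)>y\Bigr)=Q(y+a)+e^{-2ay}Q(y-a).$$

Integrating the last formula over $y$ gives
$$\mathbf E\max_{t\le1}(V_t-at)=L+\frac{1-2Q(a)}{2a},\qquad\text{where }L=\mathbf E(V_1-a)^+=\varphi(a)-aQ(a).\tag{8}$$

**Proof of Theorem 2:** Let $k=\lceil1/(59\epsilon^2)\rceil$, $a=5/4$ and $h=2\lceil a\sqrt k\rceil$. We construct a random input. Bidder $n$ has budget $nh$, which it can never exhaust. Each bidder $i<n$ has budget $B=k+h/2$ and its own group of queries:

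- There are $k^2$ *private* queries. On each, independently, bidder $i$ bids $1$ with probability $1/k$ and $0$ otherwise.
- There are $h$ *shared* queries. On each, bidder $i$ bids $1$ and bidder $n$ bids $1/2$.

All other bids are zero.

Fix a group $i$. Let $Z$ be the sum of its private bids, and let $A\in[0,h]$ be the total amount of shared queries given to $i$. With $X=Z+A-B$, the revenue from this group is at most
$$\min\{B,Z+A\}+\frac{h-A}2=\frac{B+Z+h}2-\frac{|X|}2.$$
Offline, this expression is attained with an integer $A$ for which $|X|=(|Z-k|-h/2)^+$. So the algorithm's loss on the group is at least
$$\tfrac12\Bigl(|X|-\bigl(|Z-k|-h/2\bigr)^+\Bigr).\tag{9}$$

Write $X$ as a sum over the queries of the group in order of arrival. A private query with bid $\xi$ contributes $\xi-1/k$. A shared query of which $i$ receives the fraction $x$ contributes $x-1/2$. Let $\xi_r$ be the bid on the $r$th private query to arrive. Let $\sigma_r$ be the sign of the partial sum just before that query, with $\sigma_r=1$ when the sum is zero. Put
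$$M_r=\sum_{q\le r}\sigma_q(\xi_q-1/k).$$
Given the order, the algorithm's coins and the other groups' bids, $\sigma_r$ is determined by $\xi_1,\dots,\xi_{r-1}$. Thus $M$ is a martingale whose increments are bounded by $1$ and have conditional variance $(1-1/k)/k$.

The $r$th private query changes the absolute value of the partial sum by at least $M_r-M_{r-1}$. A shared query lowers it by at most $1/2$. If $h_r$ counts the shared queries of the group that arrive after its $r$th private query, with $h_0=h$, then
$$|X|\ \ge\ \Bigl(\max_{0\le r\le k^2}\bigl(M_{k^2}-M_r-h_r/2\bigr)\Bigr)^+.$$

Let $k\to\infty$, along any sequence of values of $n$, groups and algorithms. The process $M_{\lfloor tk^2\rfloor}/\sqrt k$ converges weakly to $V_t$. The shared queries occupy uniformly random positions in their group, so $h_{\lfloor tk^2\rfloor}/(2\sqrt k)\to a(1-t)$ in probability. This convergence is uniform in $t$, by monotonicity. Fatou's lemma and time reversal of $V$ now give
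$$\liminf\frac{\mathbf E|X|}{\sqrt k}\ \ge\ \mathbf E\max_{t\le1}\bigl(V_1-V_t-a(1-t)\bigr)=\mathbf E\max_{t\le1}(V_t-at).$$
Also $(Z-k)/\sqrt k$ is asymptotically standard normal with bounded second moment, so $\mathbf E(|Z-k|-h/2)^+/\sqrt k\to2L$. By (8), the expectation of (9), divided by $\sqrt k$, has lower limit at least
$$\frac12\Bigl(\frac{1-2Q(a)}{2a}-L\Bigr)=\frac12\,(0.3154\ldots-0.0505\ldots)>0.132.$$
The sequence was arbitrary. Hence, for all $k$ beyond an absolute constant, every algorithm loses at least $0.132\,(n-1)\sqrt k$ in expectation.

It remains to check that the input almost always meets the condition of the theorem. We have $b_{\max}=1$ and
$$\sum_{i<n}\min\{k,Z_i\}\le\mathrm{OPT}\le(n-1)(k+h),$$
where $Z_i$ is the value of $Z$ in group $i$. If the condition fails, then $\mathrm{OPT}<\frac{59}{60}(n-1)k$. In that case the average of $(Z_i-k)^2$ over the groups exceeds $k^2/3600$. By Markov's inequality, this has probability at most $3600/k$.

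An algorithm that is $1-\epsilon$ competitive whenever the condition holds would therefore lose at most
$$(n-1)\bigl(\epsilon(k+h)+3600\bigr)=\Bigl(\frac1{\sqrt{59}}+o(1)\Bigr)(n-1)\sqrt k$$
in expectation. Since $1/\sqrt{59}<0.131$, this is a contradiction for small $\epsilon$. □

## 6. CONCLUSION AND OPEN PROBLEMS

The value of $\mathrm{OPT}/b_{\max}$ needed for a competitive ratio of $1-\epsilon$ under random permutations is $\Theta(n/\epsilon^2)$. This answers the first open question of [8]. In the independent model, against LP, the threshold is $(1+o(1))\,n/(2\pi\epsilon^2)$. Several questions remain.

- What is the leading constant when the bids are fixed? We have not determined it. For large $n$, Theorems 1 and 2 place it between $1/60$ and $1/(2\pi)$.
- How much of the $O(\log k/k)$ term in Theorem 3(b) is necessary? It disappears for split queries and for i.i.d. bids.
- Does the constant $1/\sqrt{2\pi}$ extend to random-order problems in which the value of a query differs from the budget it consumes? Lemma 5 relies on each bidder's state being a single number.
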